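# Curriculum Gaps Govern the Worst-Case Cost of Learning Hierarchies of Reward Machines from Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of reward machines (HRM) can be exponentially smaller than its flat equivalent, and experiments suggest that a curriculum of subtasks makes it feasible to learn. We study what the curriculum contributes when the learner can query the outcome of any path of a known finite environment. The *gap* of a curriculum is the length $g$ of the longest chain of calls none of whose machines is offered as a task. We *learn* every $n$-state HRM in time polynomial in $n^{g+1}$, the size of the environment, the number of tasks and the length of the counterexamples. The tasks may be unordered and mixed with irrelevant ones, only the root needs counterexamples, and the output is an HRM over the environment's states. We prove *unconditionally* that the exponent must be linear in $g$ for learners that conjecture HRMs. Without a curriculum, $2^{n^{\Omega(1)}}$ time is needed even with arbitrary deterministic pushdown automata as conjectures. PAC learning such automata with queries is hard unless W[2] has randomized fixed-parameter algorithms.

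## 1 Introduction

More than thirty years ago, Rivest & Sloan (1994) showed that a complicated concept becomes learnable when its parts are taught first. In reinforcement learning, tasks and their parts are often described by reward machines (RMs; Toro Icarte et al., 2018), which are finite-state machines over high-level events. Furelos-Blanco et al. (2023) let these machines call one another. They proved that the resulting hierarchies (HRMs) can be exponentially more succinct than flat RMs. Using a curriculum of subtasks, they also learned HRMs for tasks on which flat learners fail.

Their method searches over root machines with a logic-programming solver and has no polynomial guarantee. It needs a task for each machine, the height of each task and counterexamples for each task. It also slows down when irrelevant machines are callable. Two questions remain. Can a curriculum make the cost of learning *polynomial in the size of the hierarchy*? Could a better learner do *without the curriculum* and find the subtasks by itself?

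We answer both questions for learners that query paths of a known finite environment. Our *contributions* are as follows:

1. An algorithm that *learns* any HRM in polynomial time from a curriculum containing all its machines (Section 4). Calls and returns are hidden, no order or heights are given, and the curriculum may contain arbitrary other tasks. If chains of up to $g$ machines are missing, the number of states $n$ is replaced by $n^{g+1}$ in the bound.

2. An unconditional *lower bound* of $n^{\Omega(g)}$ for learners whose conjectures are HRMs (Section 5). The worst-case cost is therefore $n^{\Theta(g+1)}$ when the other parameters are polynomial in $n$. Without subtasks, flattening is optimal in the worst case, up to a constant factor in the exponent.

3. Two results showing that *return values and recursion* do not replace the curriculum (Section 5). With any deterministic pushdown automata as conjectures, exact learning takes $2^{n^{\Omega(1)}}$ time unconditionally, and PAC learning is W[2]-hard under randomized reductions.

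## 2 Background

We write $[r]=\{1,\dots,r\}$ and use $[]$ for the empty word. Logarithms are binary.

**Environments.** An environment is a finite labeled Markov decision process with state set $\mathcal S$. Only its graph matters here. There is an edge from $s$ to $s'$ if some action can lead from $s$ to $s'$. A *path* is a non-empty sequence of states that follows the edges, and it may start anywhere. Its *trace* is the sequence of its states' labels.

**Hierarchies of Reward Machines.** We use the formalism of Furelos-Blanco et al. (2023). An HRM is a set of machines, one of which is the root. An edge from $q$ to $q'$ carries a formula and a callee, which is another machine or the trivial *leaf*. A label *enables* the edge if it satisfies the formula and, for a non-leaf callee, also enables an edge out of the callee's initial state.

On each label, the running machine takes the enabled edge, or stays put if there is none. A non-leaf callee is started on that same label. When the callee accepts, which the leaf does at once, the caller moves to $q'$ within the same step. A rejecting state in any machine rejects the trace.

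Every machine is deterministic and calls are not circular. Accepting and rejecting states have no outgoing edges, and the initial state of a non-leaf machine is neither. The *height* of a machine is the largest number of non-leaf machines in a chain of calls that starts with it. A *hierarchy state* consists of the current state and the pending return states. We let $n$ be the total number of machine states.

Running a machine $M$ as the root assigns to each path $\lambda$ an *outcome* $F_M(\lambda)\in\{\mathsf{goal},\mathsf{dead},\mathsf{inc}\}$, according to whether the trace is accepted, rejected or incomplete.

## 3 Formalization of Curricula

**Definition 1.** A *curriculum* for an HRM is a list $F_1,\dots,F_T$ of functions from paths to outcomes, called *tasks*, in which $F_1$ is the outcome function of the root. A machine $M$ is *covered* if $F_M$ occurs in the list. The *gap* is the largest number of machines in a chain of calls that consists of uncovered non-leaf machines.

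Tasks that correspond to no machine may be arbitrary functions.

**Example 1.** In the CraftWorld domain of Furelos-Blanco et al., BookQuill calls Book and Quill, and Book calls Paper and Leather. Offering all five tasks gives gap 0. Omitting Book gives gap 1. Offering only BookQuill gives gap 2.

**Definition 2.** A *learner* knows the graph of the environment and $T$. A *membership query* returns $F_i(\lambda)$ for a chosen task $i$ and path $\lambda$. An *equivalence query* submits a conjecture for $F_1$. It is accepted if it is right on every path, and otherwise the teacher returns a path on which it is wrong. We let $m$ be the length of the longest such counterexample.

These are the queries of Angluin (1987a), restricted to what can happen in the environment. In a deterministic environment, a membership query is one episode of a task from a chosen start state. In a stochastic one, it presupposes a simulator.

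Conjectures may use one proposition per environment state, so the learner need not know the labeling function. If labels identify states, these are ordinary HRMs over the given propositions.

## 4 Learning HRMs with a Curriculum

**Theorem 1.** *There is a deterministic learner that, given any curriculum of gap $g$ for any HRM with $n$ states, finds an HRM that computes $F_1$ on all paths. It runs in time polynomial in $n^{g+1}$, $|\mathcal S|$, $T$ and $m$. All its conjectures are HRMs with one proposition per environment state. It need not know $n$, $g$, or which tasks are relevant.*

The usual replacement of equivalence queries by samples (Angluin, 1988) gives the following.

**Corollary 1.** *Suppose that equivalence queries are replaced by random paths of length at most $m$, drawn from any distribution and labeled by $F_1$. Then an HRM with error at most $\epsilon$ can be found with probability $1-\delta$ in time polynomial in $n^{g+1}$, $|\mathcal S|$, $T$, $m$, $1/\epsilon$ and $\log(1/\delta)$.*

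The difficulty is that the learner cannot tell whether a path ends in a state of the caller or deep inside a call. There are exponentially many situations of the second kind. We describe *every* path by a subtask that is under way, together with what happens once that subtask finishes. One such description is always right, and it leads back to one of a small number of caller states. Hence, when all descriptions fail for lack of known paths, one of the failures reveals a missing caller state.

**Explanations.** The learner keeps a suffix-closed set $K$ of paths, which initially contains the one-state paths. A *node* is a pair $(i,u)\in[T]\times K$. An *explanation* of $(i,u)$ is a pair $\xi=(c,\tau)$. Here $c$ is either null or a node $(j,v)$ with $v$ a suffix of $u$, and $\tau$ is an outcome. The intended meaning is that task $j$ has been running during $v$, and that task $i$ will have outcome $\tau$ when $j$ finishes.

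If $\tau=\mathsf{inc}$ and $x\in\mathcal S$, the *candidates* for $(i,u,\xi,x)$ are the paths of $K$ that end in $x$ and have not been *struck out* for this tuple. A candidate stands for the situation in which $x$ is the first state seen after the subtask finishes. An explanation is *usable* if it has not been *refuted* and, when $\tau=\mathsf{inc}$, every $x$ has a candidate. Refutations and strikes are permanent.

**Example 2.** Let $u$ be a path on which Book has seen the sugarcane but no workbench. The right explanation is that Paper has been running since the sugarcane, and that Book will be incomplete when Paper finishes.

**Ranking.** Each round starts with no task ranked. A task $i$ can be ranked if every node $(i,u)$ has a usable explanation whose $c$ is null or belongs to a ranked task. The learner ranks tasks one at a time for as long as possible. On ranking $i$, it fixes one such explanation for each node $(i,u)$, and one candidate for each $x$ where required.

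**Growth.** Suppose that task 1 remains unranked. For each unranked task $i$, the learner picks one node $(i,u)$ that prevents its ranking. For each unrefuted but unusable explanation $\xi$ of this node, it picks an $x$ without candidates. It adds to $K$ the *witness* recorded for $(i,u,\xi,x)$ during diagnosis, with all its suffixes. The round then ends.

**Conjecture.** Otherwise, for each node of a ranked task with fixed explanation $(c,\tau)$, define the word
$$\alpha(i,u)=\begin{cases}\alpha(c)&\text{if }\tau=\mathsf{goal},\\ \alpha(c)\,\bot&\text{if }\tau=\mathsf{dead},\\ \alpha(c)\,X_{i,u}&\text{if }\tau=\mathsf{inc},\end{cases}$$
where $\alpha(\text{null})=[]$ and $X_{i,u}$ is a new *symbol of task $i$*.

These words act as stacks with the top on the left. The outcome $\mathrm{out}(\gamma)$ is $\mathsf{goal}$ if $\gamma=[]$, $\mathsf{dead}$ if $\gamma$ begins with $\bot$, and $\mathsf{inc}$ otherwise. In the first two cases, reading a state leaves $\gamma$ unchanged. Otherwise
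$$(X_{i,u}\,\beta)\cdot x=\alpha(i,u')\,\beta,$$
where $u'$ is the candidate fixed for $x$. The initial stack is one more symbol $X_0$ of task 1, with $X_0\cdot x=\alpha(1,x)$. The learner writes this system as an HRM (Appendix A.1) and submits it.

**Diagnosis.** A *fault* is a triple $(i,u,w)$ such that $uw$ is a path and $\mathrm{out}(\alpha(i,u)\cdot w)\ne F_i(uw)$. A counterexample $xw$ gives the fault $(1,x,w)$. Given a fault whose node has the fixed explanation $\xi=(c,\tau)$, the learner applies the first case that fits:

1. If $c=(j,v)$ and $(j,v,y)$ is a fault for some possibly empty prefix $y$ of $w$, continue with that fault.
2. If $\tau=\mathsf{inc}$ and $w=yxw'$, where $y$ is the shortest prefix with $\alpha(c)\cdot y=[]$, let $u'$ be the candidate fixed for $x$. If $F_i(uw)=F_i(u'w')$, continue with the fault $(i,u',w')$. If not, strike out $u'$ for $(i,u,\xi,x)$, record $uyx$ as the witness of this tuple, and end the round.
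3. Otherwise, refute $\xi$ for this node and end the round.

We prove Theorem 1 in Appendix A.2.

## 5 Learning HRMs without a Curriculum

In this section the curriculum consists of the root alone. Learners may be randomized, and their final answer counts as a conjecture. Probabilities are over the learner's coins and a uniformly random member of the family of targets. All environments are deterministic.

**Theorem 2.** *For all $g\ge1$ and $r\ge2$, there are an environment with $O(gr+g^2\log r)$ states, a family of HRMs with $O(gr)$ states and height $g+1$, and a teacher with the following property. Any learner that makes at most $r^g$ queries, and conjectures only HRMs with fewer than $r^g$ states, succeeds with probability at most $1/4$. Counterexamples have length $O(g^2\log r)$.*

The gap here is at most $g$. For fixed $g$ the bound is $\Omega(n^g)$, and for $r\ge g$ it is $(n+|\mathcal S|+m)^{\Omega(g)}$. The dependence on the gap in Theorem 1 is thus optimal up to a constant factor in the exponent.

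The proof (Appendix B.2) exploits the interaction between an HRM and its environment. A callee has no return value, but it can signal its caller through the *place* where it returns. The learner must find out where signaling is possible.

Explicit return values would dispose of that family, but they do not remove the obstacle. A *pushdown conjecture* is any deterministic pushdown automaton (DPDA) that reads a path and reports an outcome. Silent moves are allowed. This includes HRMs with return values or recursion, and the automata underlying the pushdown RMs of Varricchione et al. (2025).

**Theorem 3.** *There is a constant $c>0$ such that, for all large $d$, there are an environment and a family of HRMs, both of size $d^{O(1)}$, and a teacher with the following property. Any learner that makes at most $2^{cd}$ queries, with pushdown conjectures of size at most $2^{cd}$, succeeds with probability at most $2^{-cd}$. Counterexamples have length $d^{O(1)}$.*

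Theorems 2 and 3 require exact identification. The last result allows errors and uses random examples.

**Theorem 4.** *Suppose that a learner is given membership queries to the root and random labeled paths of length at most $m$. Suppose that, for every environment, HRM and distribution, it runs in time polynomial in $n$, $|\mathcal S|$, $m$ and $1/\epsilon$, and outputs with probability at least $2/3$ a pushdown conjecture of error at most $\epsilon$. Then every problem in W[2] has a bounded-error randomized fixed-parameter algorithm.*

The proofs are in Appendices B.3–B.5. By Theorem 1 and Corollary 1, all three families become learnable in polynomial time once membership queries to their subtasks are added.

## 6 Related Work

**Learning RMs.** Gaon & Brafman (2020) and Xu et al. (2021) learn flat RMs with the algorithm of Angluin (1987a). Its cost is polynomial in the flat size, which is $n^{O(h)}$ for an HRM of height $h$. Theorem 1 replaces the height by the gap. The method of Furelos-Blanco et al. (2023) uses the traces that an agent happens to generate. It therefore needs less control over the environment than our learner, but more information about the tasks.

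**Grammars and Recursive Machines.** The closest positive result is that of Angluin (1987b), who learns context-free grammars from membership queries to every nonterminal of a known set. For HRMs, this would require a task for every machine state, and the conjectures would be nondeterministic. Ishizaka (1990) learns simple deterministic languages without such queries, using general grammars as conjectures and querying arbitrary words. Kumar et al. (2006) and Frohme & Steffen (2021) learn recursive machines whose calls and returns are visible. Mathew et al. (2025) learn deterministic one-counter automata from minimal counterexamples. Our diagnosis combines the backtracing of Shapiro (1983) with the counterexample analysis of Rivest & Schapire (1993).

**Lower Bounds.** Lemma 3 is the standard argument behind approximate fingerprints (Angluin, 1990) and certificates (Hellerstein et al., 1996). Angluin & Kharitonov (1995) prove cryptographic hardness for nondeterministic automata and general grammars. Our pushdown constructions borrow pointer chasing from communication complexity (Papadimitriou & Sipser, 1984). They are related in spirit to the separation of Las Vegas and deterministic pushdown automata by Hromkovič & Schnitger (2010).

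**Curriculum Learning.** Rivest & Sloan (1994) teach a circuit through an ordered sequence of simple subconcepts. Rajaraman et al. (2026) prove superpolynomial savings from curriculum and composition in semiautomaton simulation. In our setting the components can be large and unordered, and the segmentation of a trace into components is hidden.

## 7 Conclusions and Future Work

We have shown that (1) an HRM is learnable from queries in polynomial time whenever its curriculum has bounded gap, (2) the exponent must grow linearly with the gap for HRM conjectures, and (3) deterministic pushdown conjectures cannot compensate for the absence of a curriculum.

The algorithm *assumes* an explicit finite environment and the ability to query any path for any task. Extending it to factored environments is a natural next step. The lower bounds *restrict* conjectures to deterministic machines with a stack, and they do not exclude efficient predictors of other kinds.

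## A Algorithm Details

### A.1 Representation of a Conjecture as an HRM

In $\alpha(i,u)$, a symbol of task $i$ can occur only in the last position. Every other letter is $\bot$ or a symbol of a task ranked earlier.

For each symbol $X$ of task $i$, build a machine $M_X$ with initial state $X$. Its states are the symbols of task $i$ and all suffixes of the words $\alpha(i,u)$.

- The state $[]$ accepts, and states beginning with $\bot$ reject.
- A symbol $Y$ of task $i$ has, for each $x\in\mathcal S$, a leaf edge to $Y\cdot x$, guarded by "$x$ and no other proposition".
- A state $Y\beta$, with $Y$ from an earlier task, has one edge to $\beta$, which calls $M_Y$ with the formula $\top$.

Calls follow the ranking, so they are not circular. Every call starts on the next label, since initial states have an edge for every $x$. By induction on the path, the current state followed by the pending return states spells the stack of Section 4. The HRM with root $M_{X_0}$ therefore has the same outcomes as that system. Its size is polynomial in $T$ and $|K|$.

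### A.2 Proof of Theorem 1

Call a task $i$ *genuine* if $F_i=F_M$ for some machine $M$ of the target. Let $M^i$ be such a machine of least height, and run it as the root. A hierarchy state is *exposed* if it neither accepts nor rejects and no call to a covered machine is in progress. An exposed state has at most $g$ pending return states, so there are at most $\nu=(n+1)^{g+1}$ exposed states.

Suppose that $x$ is read from an exposed state $q$. There are two possibilities.

- No covered machine is started. Let $q'$ be the next hierarchy state.
- A covered machine is started. Let $M'$ be the outermost one, and let $q'$ be the hierarchy state that results when $M'$ accepts.

In both cases $q'$ depends only on $(q,x)$, and it is accepting, rejecting or exposed.

Given a node $(i,u)$, apply this to the last position $p$ of $u$ that is read from an exposed state. The *true explanation* $(c,\tau)$ of the node has $\tau=\mathsf{goal}$, $\mathsf{dead}$ or $\mathsf{inc}$ according to whether $q'$ is accepting, rejecting or exposed. In the first case $c$ is null. In the second, $c=(j,v)$, where $v$ is the suffix of $u$ starting at $p$ and $j$ is the least index with $F_j=F_{M'}$. Note that $M^j$ has smaller height than $M^i$.

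Put $f(w)=F_j(vw)$, or $f(w)=\mathsf{goal}$ if $c$ is null. The semantics of calls gives the following for every continuation $w$ of $u$:

(a) If $f(w)\ne\mathsf{goal}$, then $F_i(uw)=f(w)$.

(b) If $f(w)=\mathsf{goal}$ and $\tau\ne\mathsf{inc}$, then $F_i(uw)=\tau$.

(c) If $\tau=\mathsf{inc}$ and $y$ is the shortest prefix of $w$ with $f(y)=\mathsf{goal}$, then the hierarchy state after $uy$ is $q'$.

For (c) with $y=[]$, the maximality of $p$ ensures that the return to $q'$ does not occur before the last position of $u$.

A path has *type* $(i,q,x)$ if it ends in $x$ and $M^i$ reads this last state from the exposed state $q$. Two paths of the same type have the same $F_i$-outcome under every continuation.

**Lemma 1.** *Let $i$ be genuine, and let $\xi$ be the true explanation of $(i,u)$, with associated state $q'$. Then $\xi$ is never refuted. Every witness for $(i,u,\xi,x)$ has type $(i,q',x)$, and no path of this type is struck out for this tuple.*

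*Proof.* Diagnosis reaches case 2 or 3 only if $\mathrm{out}(\alpha(c)\cdot y)=f(y)$ for all prefixes $y$ of $w$.

In case 3, $\mathrm{out}(\alpha(i,u)\cdot w)$ is $f(w)$ if $f(w)\neq\mathsf{goal}$, and is $\tau$ otherwise. Indeed, if $f(w)=\mathsf{goal}$ and $\tau=\mathsf{inc}$, then $w$ is the shortest prefix with that value, because case 2 did not apply. By (a)–(c), the prediction equals $F_i(uw)$. This contradicts the triple being a fault.

In case 2, the path $uyx$ has type $(i,q',x)$ by (c). If $u'$ has the same type, then $F_i(uyxw')=F_i(u'w')$, so $u'$ is not struck out. ∎

**Lemma 2.** *There are at most $J=T\nu|\mathcal S|$ growth steps.*

*Proof.* The witnesses needed for growth exist, since a tuple without candidates has had the one-state path $x$ struck out.

In a growth step, the genuine task 1 is unranked. Choose an unranked genuine task $i$ for which $M^i$ has least height. Its true explanations refer only to ranked tasks. At the node picked for $i$, the true explanation must therefore be unusable, and by Lemma 1 it is unrefuted.

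Let $x$ be the state picked for this explanation. By Lemma 1, $K$ contains no path of type $(i,q',x)$, whereas the added witness has this type. Each growth step thus adds a new type to $K$, and there are at most $J$ types. ∎

*Proof of Theorem 1.* Each continuation of the diagnosis either moves to an earlier-ranked task without lengthening $w$, or keeps the task and shortens $w$. Diagnosis therefore ends after at most $T+m$ steps, with a new refutation or strike.

Throughout, $w$ is a factor of the counterexample. A witness is thus at most $m$ longer than a path already in $K$. By Lemma 2, all paths in $K$ have length at most $L=1+Jm$.

Each node has at most $E=3(TL+1)$ explanations. A growth step adds at most $TEL$ paths, so $|K|\le|\mathcal S|+JTEL$. There are at most $T|K|E(|K|+1)$ refutations and strikes, since a candidate determines its last state $x$. Hence there are polynomially many rounds, each taking polynomial time. The learner stops only when a conjecture is accepted. ∎

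## B Lower Bound Details

### B.1 The Teacher

**Lemma 3.** *Let $F$ be an outcome function, and let $F_\sigma$ be a random target with $\Pr[F_\sigma(\lambda)\ne F(\lambda)]\le\eta$ for every path $\lambda$. Suppose that every permitted conjecture differs from $F$ on some path of length at most $m$. Then there is a teacher, with counterexamples of length at most $m$, against which a learner making $Q$ queries succeeds with probability at most $Q\eta$. This holds even if conjectures need only be right up to length $m$.*

*Proof.* Fix such a path for each conjecture. The teacher returns it whenever it is a valid counterexample, and otherwise answers in any valid way.

Fix the learner's coins and answer all its queries as if the target were $F$. This run involves at most $Q$ paths, and no conjecture is accepted. With probability at least $1-Q\eta$, the target $F_\sigma$ agrees with $F$ on all these paths. The real run is then identical. ∎

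### B.2 Proof of Theorem 2

**Environment.** Let $k=\lceil\log(4gr^g)\rceil$. The states are arranged in layers, with all edges from each layer to the next. Every state has its own proposition.

The first $g$ layers have $r$ states each, carrying a symbol from $[r]$. They are followed by $g$ blocks. A block has $k$ *bit layers*, whose two states carry a bit, and then a *check layer*, whose $2r$ states carry a symbol and a bit.

Let $F(\lambda)=\mathsf{goal}$ if $\lambda$ runs from the first layer to the last, its check symbols spell the reverse of its first $g$ symbols, and its bits have even sum. Let $F(\lambda)=\mathsf{inc}$ otherwise.

**Targets.** For $\sigma\in\{0,1\}^k$, the target has machines $M_0,\dots,M_g$, with root $M_0$. For $j<g$, machine $M_j$ reads symbol number $j+1$ by calling $M_{j+1}$, with a return state that stores the symbol. The first edge of the callee just consumes that label. Thus $M_g$ enters the first block, knowing that the parity of the bits so far is 0.

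The machine that enters a block follows the parity. It accepts at the first bit layer $t$ at which the parity, including that layer's bit, equals $\sigma_t$. Its caller infers $t$ from the layer of the next label, and so knows the parity. The caller follows the parity up to the check layer, compares its stored symbol, and enters the next block. After the last check, the root accepts if the parity is even. A failed check, or a block with no such $t$, leads to a sink that neither accepts nor rejects.

Each machine has $O(r)$ states. On a fixed path, a block has no suitable $t$ with probability $2^{-k}$. Hence $\eta\le g2^{-k}\le r^{-g}/4$.

**Every HRM for $F$ has at least $r^g$ states.** Fix $w\in[r]^g$. Let $q_w$ be the current state after the first $g$ layers, and consider the invocation of the machine that contains it. Whenever this invocation accepts, one and the same hierarchy state $\rho_w$ results.

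We extend $w$ with the correct check symbols and choose the bits one at a time. At any layer but the last, at most one of the two bits makes the invocation accept. Otherwise two paths of different parity would both lead to $\rho_w$, although a common completion is a goal for exactly one of them. Choose a bit that does not make it accept. At the last layer, choose the bit that gives a goal.

We obtain a continuation $y_w$ on which the invocation accepts exactly at the last step. It follows that $\rho_w$ is accepting.

Suppose that $q_w=q_{w'}$ for some $w'\ne w$. Then the path $w'y_w$ ends in $\rho_{w'}$ and is accepted, although its check symbols are wrong. The states $q_w$ are therefore distinct, and Lemma 3 completes the proof. ∎

### B.3 Tools for Pushdown Conjectures

**Return Values from a Corridor.** The environment $\mathcal E(\Gamma,Q)$ has one state for each letter of an alphabet $\Gamma$, and a corridor of $Q$ states labeled *tick* followed by one labeled *door*. Every letter state leads to the start of the corridor, and the door leads to every letter state. For $L\subseteq\Gamma^+$, let $F_L(\lambda)=\mathsf{goal}$ if the sequence of letters on $\lambda$ has a prefix in $L$, and $\mathsf{inc}$ otherwise.

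**Lemma 4.** *Consider a DPDA with control states $0,\dots,Q-1$ and stack height at most $R$ that performs one push, one pop or no stack operation per letter. Suppose it accepts $L$ by entering a distinguished state, without a stack operation, while only the bottom symbol is on the stack. Then $F_L$ is computed in $\mathcal E(\Gamma,Q)$ by an HRM of size polynomial in $R$ and the size of the DPDA.*

*Proof.* For each height $\ell\le R$, stack symbol $Y$ and control state $p$, a machine $M_{\ell,Y,p}$ simulates the DPDA while the top cell has height $\ell$ and holds $Y$. It has states $\mathrm{ready}_q$, which ignore the corridor, and its initial state moves to $\mathrm{ready}_p$ on any letter. A move from $q$ to $q'$ is simulated as follows.

- With no stack operation, go from $\mathrm{ready}_q$ to $\mathrm{ready}_{q'}$.
- For a pop, count $Q-q'$ ticks and then accept.
- For a push of $Y'$, call $M_{\ell+1,Y',q'}$. After the return, count the remaining ticks. If there are $t$ of them, go to $\mathrm{ready}_t$ at the door.

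The caller thus recovers the control state in which the callee popped. The root simulates the bottom cell. It starts in the ready state of the initial control state and accepts in that of the distinguished state. ∎

Conversely, a pushdown conjecture in $\mathcal E(\Gamma,Q)$ gives a DPDA over $\Gamma$ that is larger by a factor $O(Q)$. It simulates the corridor silently after each letter. It is therefore enough to prove size bounds over $\Gamma$.

**Chain Words.** A *chain* is a word $\pi_0B_0\pi_1B_1\cdots\pi_\ell B_\ell$ with *bit arrays* $B_j\in\{0,1\}^r$. Each *header* $\pi_j$ has a fixed length, and its positions range independently over fixed sets of letters. Each bit array is either *free* or has a *key* in $[r]$ determined by the preceding headers. The last one has a key. The *chain words* are of two kinds:

- The *query* $\pi_0B_0\cdots\pi_{j+1}B_{j+1}\,?\,c\,\#^R$, where $j<\ell$ and $c\in[r]$, asks about $B_j$. It belongs to $L$ if and only if $B_j[c]=1$ and $B_j$ is free or has key $c$.
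- The *complete word* $\pi_0B_0\cdots\pi_\ell B_\ell\,!\,\#^R$ belongs to $L$ if and only if $B_\ell$ has a 1 at its key.

No other word belongs to $L$. The letters $?$ and $!$ do not occur in headers, so no chain word is a proper prefix of another. The letter $\#$ gives a machine time to pop. We let $R$ exceed by two the largest number of other letters in a chain word.

**Anchors.** At polynomial cost, a DPDA can be put in the following form (cf. Hopcroft & Ullman, 1979). It reads its whole input and an end marker, and halts with its verdict in the control state. Each move pushes one cell, pops one cell or leaves the stack unchanged. The *head*, which is the pair of control state and top symbol, determines whether the next move is silent.

Let there be $N$ heads, and let the inputs have at most $m_0$ letters, including the marker. A silent run raises the stack by at most $N$. Otherwise a head would recur above an unpopped cell with the same head, and the run would never end. Heights are thus at most $(m_0+1)(N+1)$. Put
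$$\Lambda=(m_0+1)^2(N+1)^2 .$$
The *position* of a run is the number of letters it has read. Then $\Lambda$ bounds the number of triples (position, control state, height). It also exceeds the number of pairs (position, head) by at least three.

The *window* of a bit array starts just before its first letter is read and ends just before the letter following the array is read. Its *anchor* is the top cell at the first moment of least height in the window. Its *signature* is the pair (position, head) at that moment. Two facts are immediate.

(F1) The anchor is not popped within the window. The stack up to the anchor was already present when the window started.

(F2) Two runs with the same signature that read the same letters from then on make the same moves until the anchor is popped.

When an anchor is popped, the pair (position, control state) just after the pop is the *message*. The configuration at that moment is determined by the message and the stack below the anchor.

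### B.4 Proof of Theorem 3

**Language.** Let $r=d\ge3$ and $k=d^2$. The chains are
$$D\;\;a^1s^1\,e\,i_1\,b^1\#^R\;\;a^2s^2\,i_2\,b^2\#^R\;\cdots\;a^ks^k\,i_k\,b^k\#^R\;\;C,$$
where $D,a^j\in[d]^d$ and $e,i_j\in[d]$. The bit arrays are $s^1,b^1,\dots,s^k,b^k,C$. Each $s^j$ is free, $b^j$ has key $a^j[i_j]$, and $C$ has key $D[e]$.

Intuitively, a machine must dig down to $D[e]$ before $C$ arrives. It can afford to clear its stack only in a round whose index $i_j$ it has guessed in advance.

**Targets.** For $\sigma\in[d]^k$, the target DPDA checks the format with a position counter. It pushes every entry of the chain except $\#$, tagged with its position, and keeps $e$ in its control state.

In round $j$ it notes $a^j[\sigma_j]$. The round is *lucky* if $i_j=\sigma_j$. In the first lucky round it also notes the bit of $b^j$ at the key, and it keeps both notes from then on. During the following $\#^R$, it clears the stack and picks up $D[e]$.

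A query about that $b^j$ is answered from the notes. Any other query is answered by popping the stack, which still holds the relevant round. A complete word is answered by noting $C[D[e]]$, unless no round was lucky, in which case it is not accepted. In every case the stack is cleared during the final $\#^R$.

This DPDA has size $d^{O(1)}$, with a number of control states independent of $\sigma$. Lemma 4 turns it into an HRM. It errs only on complete words with no lucky round. On any fixed path, the HRM therefore differs from $F_L$ with probability at most $(1-1/d)^{d^2}\le2^{-d}$.

**Lemma 5.** *A DPDA that is right on all chain words has $\Lambda>2^{d/2}$.*

*Proof.* Assume that $\Lambda\le2^{d/2}$. We choose the input round by round. The *past* of round $j$ is $a^j$, except that for $j=1$ it is $(D,a^1)$. Let $A_j$ be the anchor of $s^j$.

*Step 1: choosing $s^j$.* Fix everything before $s^j$. Call $s^j$ *unsafe* if, for some continuation of the chain, $A_j$ is popped by the end of the window of $b^j$. By (F1), the configuration just after this pop is determined by its position, control state and height.

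Two different arrays cannot yield the same triple. Otherwise we could finish both inputs in the same way and query a bit on which the arrays differ. Hence at most $\Lambda\le2^d/2$ arrays are unsafe for each past.

By averaging, some $s^j$ is safe for at least half of the pasts. Among these, choose a largest set $P_j$ with a common signature. Its density among all pasts is at least $1/(2\Lambda)>2^{-d}$.

*Step 2: choosing the indices.* If each entry of $a^j$ took at most $d/2$ values on $P_j$, the density would be at most $2^{-d}$. We can therefore choose $i_j$ so that $a^j[i_j]$ takes a set $V$ of more than $d/2$ values on $P_j$. In round 1 we likewise choose $e$ so that $D[e]$ takes more than $d/2$ values on $P_1$.

*Step 3: choosing $b^j$.* For pasts in $P_j$, the anchor $A_j$ survives the window of $b^j$. Call $b^j$ *unsafe* if, for some continuation, $A_j$ is popped by the end of the window of the next bit array. By (F2), neither this event nor its message depends on the past in $P_j$.

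Suppose that two unsafe arrays yield the same message. For each past in $P_j$, they then lead to the same configuration at the same position. Finish both inputs in the same way and query $c=a^j[i_j]$. The verdicts agree, so the arrays agree at $c$. They thus agree on all of $V$.

At most $\Lambda2^{d-|V|}<2^d$ arrays are therefore unsafe. Choose a safe $b^j$ and any past in $P_j$, and proceed to the next round.

*Step 4: the contradiction.* Each $A_j$ survives through the window of $s^{j+1}$, so $A_{j+1}$ lies at or above it. Likewise $A_k$ survives through the window of $C$, whatever $C$ is. Hence $A_1$ survives through the window of $C$. By (F2), this remains true if the first past is replaced by any member of $P_1$.

Now finish the complete word. Associate with $C$ the message with which $A_1$ is popped, or the verdict if it is never popped. There are at most $\Lambda$ possibilities. Each determines the verdict for every past in $P_1$, and so determines more than $d/2$ fixed bits of $C$. This contradicts $\Lambda\le2^{d/2}$. ∎

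Since $m_0=d^{O(1)}$, a pushdown conjecture that agrees with $F_L$ on the paths of all chain words has size $2^{\Omega(d)}$. Theorem 3 follows from Lemma 3 with $\eta=2^{-d}$. ∎

### B.5 Proof of Theorem 4

We use the theorem of Lin et al. (2023) in its dual form. *For every constant $C'>1$, the following is W[2]-hard with parameter $t$: given non-empty sets $Z_1,\dots,Z_\mu\subseteq[d]$, distinguish the case where some $t$ elements hit all the sets from the case where no $C't$ elements do.*

Let $z\ge d+\mu$ be the size of the instance, and let $r=\lceil z^{1/t}\rceil$. We may assume that $z$ exceeds any given computable function of $t$, because smaller instances can be solved exhaustively. In particular, $r^t\le2^tz\le z^2$.

**Language.** The chains are
$$a\,D\;B_0\;h\,e\;B_1\,\#^R\,B_2\,\#^R\cdots\#^R\,B_{d+1},$$
where $a,D\in[r]^d$, $h\in[\mu]$ and $e\in[d]$. List $Z_h$, with repetitions, as $i_1,\dots,i_d$. The array $B_0$ is free, $B_j$ has key $a[i_j]$ for $j\in[d]$, and $B_{d+1}$ has key $D[e]$. Membership in $L$ is decidable in polynomial time.

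**Target.** Suppose that $\sigma$ is a hitting set of size at most $t$. A DPDA pushes the chain as in Appendix B.4. It keeps $h$, $e$ and the entries $a[i]$ for $i\in\sigma$ in its control state.

At the first $j$ with $i_j\in\sigma$, it notes the bit of $B_j$ at its key. During the next $\#^R$ it pops everything above $a$ and picks up $D[e]$. A query about $B_j$ is answered from the notes. Any other query is answered from the stack, which still holds $a$ and the array in question.

This DPDA accepts exactly $L$ and has size $z^{O(1)}r^t=z^{O(1)}$. By Lemma 4, $F_L$ has an HRM of size $z^{O(1)}$. The environment and the size bound can be computed without knowing $\sigma$.

**Distribution.** Choose the *data* $(a,D,B_0,\dots,B_{d+1})$ uniformly. Independently, choose $h$, $e$ and the ending, which is a query or the complete word, uniformly among the $W=\mu d((d+1)r+1)$ possibilities. The example is the path of the resulting word. Put $\theta=1/(4rd)$ and $\epsilon_0=\theta/(40W)$.

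**Lemma 6.** *Suppose that a DPDA has error at most $\epsilon_0$ and satisfies $\Lambda(\mu d+d+1)\le2^{\sqrt r}/10$. Then there is a hitting set of size at most $\kappa=2\log(20\Lambda)/\log r$.*

*Proof.* Suppose that there is none. Call the data *bad* if the DPDA errs on at least one of the $W$ words, and *good* otherwise. Bad data have probability at most $\theta/40$.

*Classes.* For fixed $B_0$, partition the pairs $(a,D)$ by the signature of $B_0$. With probability at least $9/10$, the class $P$ of the random pair has density at least $1/(10\Lambda)$. Call such a class *large*.

A value is *heavy* for one of the $2d$ coordinates if at least a fraction $\theta$ of $P$ takes it there. A coordinate is *narrow* if it has fewer than $\sqrt r$ heavy values. At most a fraction $2dr\theta=1/2$ of $P$ has a non-heavy entry. With $\kappa'$ narrow coordinates, this gives
$$|P|/2\le r^{2d-\kappa'/2}.$$
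Hence $\kappa'\le\kappa$ for a large class.

The narrow coordinates of $a$ therefore miss some $Z_h$. Since $[d]$ is a hitting set, $d>\kappa$, so some coordinate $e$ of $D$ is not narrow. Fix such $h$ and $e$ as functions of $(B_0,P)$. Every key now has at least $\sqrt r$ heavy values.

Call $(P,B_0,\dots,B_{d+1})$ *reliable* if less than a fraction $\theta/2$ of $P$ gives bad data with these arrays. By Markov's inequality, this fails with probability at most $1/20$.

*Events.* For data with a large class, run the DPDA on the complete word with the chosen $h$ and $e$, and follow the anchor of $B_0$. For $0\le j\le d$, let $E_j$ be the event that it is popped after the window of $B_j$ and by the end of the window of $B_{j+1}$. Let $E_{d+1}$ be the event that it survives the window of $B_{d+1}$. By (F1), one of these events occurs.

*The event $E_0$.* Fix any pair $(h,e)$ and all data except $B_0$. The position, control state and height at the pop determine the answers to all queries about $B_0$. For good data they thus determine $B_0$. A union bound over $(h,e)$ shows that $E_0$ occurs with good data with probability at most $\mu d\Lambda2^{-r}$.

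*The events $E_j$ for $j\ge1$.* Fix $B_0$, $P$ and all other bit arrays except $B_j$. By (F2), the event and its message depend only on $B_j$. For $j=d+1$, use the verdict as the message if the anchor is never popped.

For each pair in $P$, the message determines the verdict on the word that tests $B_j$ at its key. Take two values of $B_j$ that give reliable tuples and the same message, and take a heavy value $c$ of the key. Some pair in $P$ has key $c$ and gives good data with both values. The two values therefore agree at $c$.

It follows that $E_j$ occurs with a reliable tuple with probability at most $\Lambda2^{-\sqrt r}$.

Adding up all cases gives
$$1\le\tfrac1{10}+\tfrac{\theta}{40}+\tfrac1{20}+\Lambda(\mu d+d+1)2^{-\sqrt r}<1,$$
which is a contradiction. ∎

**Reduction.** Run the assumed learner with $\epsilon=\epsilon_0/2$, supplying examples and query answers from $F_L$. Answer "no" if it produces no conjecture within its time bound. Otherwise estimate the error of its output by sampling, to within less than $\epsilon_0/4$ with probability $0.99$. Answer "yes" exactly if the estimate is at most $3\epsilon_0/4$. Since DPDAs can be evaluated in polynomial time, all this takes time $z^{O(1)}$.

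If there is a hitting set of size $t$, the target is a valid HRM, and the answer is "yes" with probability at least $0.65$.

For the other case, the time bound gives $20\Lambda\le z^C$ for a constant $C\ge1$ that depends only on the learner. Hence $\kappa\le2Ct$. The size condition of Lemma 6 holds once $z$ is large in terms of $t$, because $\sqrt r\ge z^{1/(2t)}$. If no $2Ct$ elements hit all the sets, the output therefore has error above $\epsilon_0$, and the answer is "no" with probability at least $0.99$.

This solves the W[2]-hard problem for $C'=2C$ in randomized fixed-parameter time. ∎
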